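\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Uniswap Liquidity Provision: How Many Positions Does Learning Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A liquidity provider on Uniswap v3 must decide how wide a price range to fund. Bar-On and Mansour showed that the best of $N$ widths can be learned against non-stochastic prices, by a strategy that keeps all $N$ positions open at every step. We ask how many open positions are really needed, and show that the answer is $\Theta(\sqrt N)$. With $100\sqrt N$ positions, an efficient deterministic strategy has regret at most $2\ln N$ over every horizon. With $k\le\sqrt N/32$ positions, the minimax regret grows linearly in time, at a rate of $\Theta(\ln(N/k^2)/k^2)$ per step. For fixed $k$ this rate is asymptotic to $\ln N/(k+1)^2$. The saving is due to impermanent loss: without it, $\Omega(N)$ positions would be needed.
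\end{abstract}

\section{Introduction}

Decentralized exchanges let users trade against a pool of funds deposited by \textit{liquidity providers} (LPs). On Uniswap v3 \cite{uniswap}, each deposit, called a \textit{position}, serves a price range chosen by its owner. A narrow position collects a large share of the trading fees, but only while the price stays in its range.

Bar-On and Mansour \cite{BM} treat the choice of width as an online learning problem. At every step the LP centers a range at the current price, and the goal is to compete with the best of $N$ fixed widths, with no statistical model of prices or volumes. Their model is phrased as the choice of one width per step. Their learning algorithm, however, divides the funds among all $N$ widths, and $N=34{,}659$ for the finest tick spacing. On a blockchain, each of these positions has to be opened and closed at a cost.

The usual remedy in online learning is to sample one width at random. This works only if the market cannot react to the sample, and a position is public before anyone trades against it. It is therefore natural to ask how many positions an LP needs in order to learn when the market can see them.

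In this work, we answer this question up to constant factors. Let $R_T(k)$ be the minimax regret over $T$ steps for an LP who holds at most $k$ positions at a time. We show that $R_T(k)/T$ converges to a limit $\delta_k$, and we prove the following.
\begin{itemize}
\item If $k\ge100\sqrt N$, then $R_T(k)\le2\ln N$ for all $T$ (Theorem \ref{thm:constant}).
\item If $k\le\sqrt N/32$, then the regret is linear, and (Theorems \ref{thm:upper} and \ref{thm:lower})
\[\delta_k=\Theta\left(\frac{\ln(N/k^2)}{k^2}\right).\]
\item For fixed $k$ and $N\to\infty$, the same theorems give $\delta_k\sim\ln N/(k+1)^2$.
\end{itemize}
These bounds also determine the optimal regret rate when every position pays a gas fee (Corollary \ref{cor:gas}).

The square root comes from impermanent loss, the amount by which a position falls behind its initial tokens when the price moves. Rewards are logarithmic, so a mixture of positions earns more than the average of their rewards, by a margin that grows with the spread of their returns. When the price leaves one of two ranges, impermanent loss forces their returns apart, however small the volume is. We use the resulting margin to pay for merging positions.

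\subsection{Related Work}

The closest work is \cite{BM}, which obtains regret $23\sqrt{T\ln N}$ with $N$ positions. With $N$ positions, regret $\ln N$ follows from the standard device of splitting the funds once and letting each share compound \cite{CBL}. Our learning rule is the weighted average algorithm of Kivinen and Warmuth \cite{KW}. The new ingredients are the procedures that reduce the number of positions, and the matching lower bounds.

Saad and Blanchard \cite{SB} showed that, for bounded exp-concave losses, the midpoint of two randomly drawn experts achieves constant regret. They also exploit the gain from averaging two experts. Their adversary is oblivious to the draws, and our lower bound shows that this assumption is essential for Uniswap rewards. Ito et al. \cite{Ito} studied online portfolios under a cardinality constraint, for general returns and against the best sparse rebalanced portfolio.

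Milionis et al. \cite{MMR} determined how many fixed basis positions an exchange needs to approximate every demand curve in an $\ell_p$ norm. Fan et al. \cite{Fan2} studied the trade-off between the granularity of price ranges, LP profit and gas. In our problem the positions change at every step, and the criterion is regret. Other work chooses ranges under a stochastic price model \cite{Cartea,Fan1} or by reinforcement learning \cite{Chionas}. We know of no earlier bound on the number of positions needed against adversarial prices.

We borrow several tools. The reduction to a one-step problem follows the idea of Blackwell's condition \cite{Blackwell}. Lemma \ref{lem:fine} uses mean-preserving splitting, as in dual quantization \cite{PW}, and quantiles that become finer in the tails, as in \cite{DE}. The hard distribution in Lemma \ref{lem:lower} is an analogue of the equal-revenue distribution of auction theory.

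\subsection{Outline}

Section \ref{sec:uniswap} recalls the reward of a position, and Section \ref{sec:model} defines the model. Section \ref{sec:adaptive} presents the strategy with $O(\sqrt N)$ positions. Section \ref{sec:fewer} treats smaller numbers of positions, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:conclusions} concludes.

\section{Uniswap Overview}\label{sec:uniswap}

A pool trades token A against token B, and wealth is measured in token B. The pool has a fee tier $\gamma$, and its ticks are spaced by a factor $d\in(1,2)$. At spot price $p$, the position with \textit{concentration controller} $n$ provides liquidity on $[pd^{-n},pd^n]$, with half of its value in each token.

During a step the price moves to $pd^\rho$. The \textit{relative trading volume} $u$ is the volume divided by the value of the pool's active virtual reserves. In the model of \cite{BM}, the position collects fees if $|\rho|\le n$, and its value is multiplied by
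\begin{equation}\label{eq:reward}
e^{r(n)}=\begin{cases}
\frac{1+d^{n/2}}2&\rho>n\\[2pt]
d^\rho\,\frac{1+d^{n/2}}2&\rho<-n\\[2pt]
\frac{2d^{\rho/2}-d^{-n/2}(1+d^\rho)+2\gamma u}{2(1-d^{-n/2})}&|\rho|\le n.
\end{cases}
\end{equation}
We call $r(n)$ the \textit{reward}. Eq. \ref{eq:reward} is all that we need to know about the protocol.

\section{Online Learning Model}\label{sec:model}

As in \cite{BM}, the controllers are $[N]=\{1,\dots,N\}$, where $N=\lfloor\log_d32\rfloor\ge5$. A \textit{portfolio} is a probability distribution on $[N]$, and its \textit{size} is the size of its support. We write $\ee_n$ for the point mass at $n$.

At step $t$ the LP divides all funds according to a portfolio $q_t$. A \textit{market} $(\rho_t,u_t)$ is then revealed, and determines the rewards $r_t(n)$. The total rewards of the $n$-static strategy and of the LP are
\[G_T(n)=\sum_{t=1}^Tr_t(n),\qquad G_T^{\mathrm{LP}}=\sum_{t=1}^T\ln\sum_nq_t(n)e^{r_t(n)}.\]
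The \textit{regret} is $\max_nG_T(n)-G_T^{\mathrm{LP}}$. We define $R_T(k)$ as the infimum of the worst-case regret over deterministic strategies whose portfolios have size at most $k$.

\subsection{Assumptions}

\subsubsection{Markets}
We keep the bounds $d^{|\rho|}\le2$ and $0\le u\le2/\gamma$ of \cite{BM}. Re-investing is free, except in Corollary \ref{cor:gas}.

\subsubsection{Public Positions}
Our strategies are deterministic. Our lower bounds also hold for randomized strategies, provided that $(\rho_t,u_t)$ may depend on $q_t$.

\subsubsection{Tick Size}
We drop the restriction $d\ge1.0001$ of \cite{BM}, so $N\to\infty$ corresponds to ever finer ticks. Constants in asymptotic notation are absolute unless a subscript indicates otherwise.

\subsection{Reward Function}

Define
\[\epsilon=\tfrac12\ln d,\qquad s_n=e^{\epsilon n}-1,\qquad a_n=1+\frac1{s_n}=\frac1{1-e^{-\epsilon n}}.\]
We call $a_n$ the \textit{leverage} of $n$. The function $1/a_n$ is increasing and concave in $n$, and vanishes at $0$. Also, $16<d^N\le32$. Hence, for $n\le m$,
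\begin{equation}\label{eq:facts}
\frac{a_n}{a_m}\le\frac mn,\qquad\frac1{\epsilon n}\le a_n\le1+\frac1{\epsilon n},\qquad\frac43\le\epsilon N\le\frac74,\qquad a_N\le\frac43.
\end{equation}

Given a market, we call $n$ \textit{active} if $n\ge|\rho|$, and set
\[X(n)=\frac{e^{r(n)}}{\min\{1,d^\rho\}},\quad\phi=\frac{\gamma u}{\min\{1,d^\rho\}},\quad x=e^{\epsilon|\rho|}-1,\quad H=\frac{1+d^{|\rho|}}2.\]
The normalization of $X$ is common to all positions, so it does not affect the regret. The number $H$ is the normalized return from holding the tokens.

\begin{lemma}\label{lem:shape}
We have $X(n)=1+s_n/2$ for inactive $n$, and $X(n)=H+(\phi-x^2/2)a_n$ for active $n$. In both cases,
\begin{equation}\label{eq:V}
X(n)=V(n)+\phi a_n\mathbf 1\{n\ge|\rho|\},\qquad V(n)=\max_{0\le y\le x}\left(1+y-\frac{y^2}2(a_n-1)\right).
\end{equation}
The function $V$ is nondecreasing in $n$ and convex in $a_n$. Moreover, $1\le V(n)\le H\le3/2$, $X(n)\le6N$ and $X(N)\le7$.
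\end{lemma}

\begin{proof}
The last case of Eq. \ref{eq:reward} equals $\frac12(1+d^\rho)+\left(\gamma u-\frac12(d^{\rho/2}-1)^2\right)a_n$. Normalizing gives the first claim. The maximum in Eq. \ref{eq:V} is attained at $y=\min\{x,s_n\}$, and $H=1+x+x^2/2$, which gives the second. Thus $V$ is a maximum of nonincreasing affine functions of $a_n$. The bounds follow from $\phi\le4$ and Eq. \ref{eq:facts}.
\qed\end{proof}

We extend $X$ and $V$ linearly to portfolios. With $\ell_q(j)=\sum_{n\ge j}q(n)a_n$, we have $X(q)=V(q)+\phi\,\ell_q(|\rho|)$. The impermanent loss of $q$ is $H-V(q)$.

\subsection{Regret Rate}

The \textit{loss} from playing a portfolio $q$ in place of a distribution $w$ is
\[\loss(w,q;X)=\sum_nw(n)\ln X(n)-\ln X(q).\]
Let $\loss(w,q)$ be its supremum over all markets, and define
\[\delta_k=\max_w\ \min_{q\text{ of size at most }k}\loss(w,q).\]
The extrema are attained, because $1\le X\le6N$ makes $\loss$ Lipschitz. The market $(0,0)$ shows that $\delta_k\ge0$. By concavity of the logarithm, all convex weights $W_i$ satisfy
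\begin{equation}\label{eq:mix}
\loss\Big(\sum_iW_iw_i,\sum_iW_iq_i;X\Big)\le\sum_iW_i\,\loss(w_i,q_i;X).
\end{equation}

\begin{lemma}\label{lem:rate}
For all $k$ and $T$,
\[T\delta_k\le R_T(k)\le T\delta_k+\ln(6N)\sqrt{\tfrac12T\ln N}.\]
\end{lemma}

\begin{proof}
Fix $w$ attaining $\delta_k$. At every step, the adversary chooses a market in which the loss of $q_t$ against $w$ is at least $\delta_k$, up to an arbitrarily small error. Since $\max_nG_T(n)\ge\sum_nw(n)G_T(n)$, the lower bound follows.

For gains in an interval of length $B$, exponential weights produces distributions $w_t$ whose total expected gain is within $B\sqrt{T\ln N/2}$ of the best expert \cite[Theorem 2.2]{CBL}. Apply it to the gains $\ln X_t(n)\in[0,\ln(6N)]$, and play $q_t$ with $\loss(w_t,q_t)\le\delta_k$.
\qed\end{proof}

\section{Adaptive Strategy}\label{sec:adaptive}

We say that $q$ \textit{dominates} $w$ if, in every market,
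\[\sqrt{X(q)}\ge\sum_nw(n)\sqrt{X(n)}.\]
By Jensen's inequality, every portfolio dominates itself, and domination implies $\loss(w,q)\le0$. Likewise, if each $q_i$ dominates $w_i$, then $\sum_iW_iq_i$ dominates $\sum_iW_iw_i$. We will show that every distribution is dominated by a portfolio of size $O(\sqrt N)$.

\subsection{Moving a Pair of Positions}

For $n<m\le N$, let
\[\sigma(n,m)=\frac{1-s_n/s_m}{a_n}=\left(1+\frac1{s_n}+\frac1{s_{m-n}}\right)^{-1},\]
where the equality follows from $1+s_m=(1+s_n)(1+s_{m-n})$. Put $h=n(m-n)/m\le N/4$. Since $s_i\ge\epsilon i$ and $\epsilon h\le1/2$,
\begin{equation}\label{eq:sigma}
1\ge\sigma(n,m)\ge\frac{\epsilon h}{1+\epsilon h}\ge\frac{2\epsilon}3\cdot\frac{n(m-n)}m.
\end{equation}
The next lemma measures the margin created by impermanent loss.

\begin{lemma}\label{lem:gap}
If $n<m$ and $n$ is inactive, then
\[0\le\frac{\sigma(n,m)}{32}\big(X(m)-X(n)\big)\le\frac14\left(\sqrt{X(m)}-\sqrt{X(n)}\right)^2.\]
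\end{lemma}

\begin{proof}
Since $x>s_n$, we may take $y=s_n$ in Eq. \ref{eq:V}. This gives $X(m)\ge Y$, where $Y=1+s_n-s_n^2/(2s_m)$. As $X(n)=1+s_n/2<Y\le1+s_n$,
\[\frac{\sqrt{X(m)}-\sqrt{X(n)}}{\sqrt{X(m)}+\sqrt{X(n)}}\ge\frac{Y-X(n)}{\big(\sqrt Y+\sqrt{X(n)}\big)^2}\ge\frac{s_n(1-s_n/s_m)}{8(1+s_n)}=\frac{\sigma(n,m)}8.\]
Multiply by $(X(m)-X(n))/4$.
\qed\end{proof}

We now widen both members of a pair, and restore their mean leverage by shifting a little mass toward narrower positions. The distance we can afford to move is quadratic in the separation of the pair.

\begin{lemma}\label{lem:pair}
Let $n<m\le N$, $E=m-n$ and $j_0=\max\{n,\lfloor m/2\rfloor\}$. Suppose that $n',j,m'\in[N]$ satisfy
\[0\le n'-n\le\frac{\epsilon\min\{n,E\}^2}{400},\qquad0\le j-j_0\le\frac{\epsilon E^2}{400},\qquad0\le m'-m\le\frac{\epsilon E^2}{400}.\]
Then $\frac12(\ee_n+\ee_m)$ is dominated by the portfolio
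\[\nu=\frac{1+\kappa}2\,\ee_{n'}+\frac{1-\kappa}2\big(\lambda\ee_j+(1-\lambda)\ee_{m'}\big),\]
where $\kappa=(a_n-a_{n'})/(a_{n'}-a_m)$ and $\lambda=(a_m-a_{m'})/(a_j-a_{m'})$.
\end{lemma}

\begin{proof}
We have $\epsilon E^2/400\le E/200$ and $m-j_0\ge E/2$. Hence $n',j<m$, $\kappa\ge0$ and $0\le\lambda<1$. Fix a market and let $\Gamma=\frac14\big(\sqrt{X(m)}-\sqrt{X(n)}\big)^2$.

\smallskip\noindent\textit{The narrow position.}
Write $\sigma=\sigma(n,m)$ and $\alpha=1-s_n/s_{n'}$. The derivative of $\ln s_n$ in $n$ is $\epsilon a_n$, which is decreasing. Eq. \ref{eq:sigma} gives $\min\{n,E\}\le2nE/m\le3\sigma/\epsilon$. Therefore
\[\alpha\le\epsilon a_n(n'-n)\le\frac9{400}a_n\sigma^2,\qquad\kappa=\frac\alpha{a_n\sigma-\alpha}\le\frac{9\sigma}{391}\le\frac\sigma{32}.\]
In particular, $\nu$ is a portfolio. We claim that
\begin{equation}\label{eq:narrow}
(1+\kappa)X(n')-\kappa X(m)\ge X(n)-\Gamma.
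\end{equation}
If $n$ is active, the left side equals $X(n)$, because $X$ is affine in the leverage on active controllers. Otherwise $X(n')\ge V(n')\ge V(n)=X(n)$. The left side is then at least $X(n)-\kappa(X(m)-X(n))$, and Lemma \ref{lem:gap} applies.

\smallskip\noindent\textit{The wide position.}
We claim that
\begin{equation}\label{eq:wide}
\lambda X(j)+(1-\lambda)X(m')\ge X(m)-\Gamma.
\end{equation}
If $j$ is active, the left side equals $X(m)$. Otherwise, Eq. \ref{eq:V} and the monotonicity of $V$ give
\[X(m')-X(j)\ge\frac{a_{m'}}{a_m}\big(X(m)-X(j)\big).\]
So the left side of (\ref{eq:wide}) is at least $X(m)-\kappa'(X(m)-X(j))$, where, by concavity of $1/a_n$,
\[\kappa'=1-(1-\lambda)\frac{a_{m'}}{a_m}=1-\frac{1/a_m-1/a_j}{1/a_{m'}-1/a_j}\le1-\frac{m-j}{m'-j}\le\frac{m'-m}{m-j}.\]
Next, $j_0(m-j_0)^2/m\ge E^2/8$. This is clear if $j_0=n\ge m/2$. Otherwise $t=j_0/m$ lies in $[1/3,1/2]$, where $t(1-t)^2\ge1/8$. Since $j\ge j_0$ and $m-j\ge0.99(m-j_0)$, Eq. \ref{eq:sigma} yields
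\[(m-j)\frac{\sigma(j,m)}{32}\ge\frac{\epsilon j(m-j)^2}{48m}\ge\frac{0.98\,\epsilon E^2}{384}\ge m'-m.\]
Thus $\kappa'\le\sigma(j,m)/32$. Lemma \ref{lem:gap} for the pair $(j,m)$, together with $X(n)\le X(j)\le X(m)$, proves (\ref{eq:wide}).

\smallskip
Applying (\ref{eq:wide}) and then (\ref{eq:narrow}), we obtain
\[X(\nu)\ge\frac{X(n)+X(m)}2-\Gamma=\left(\frac{\sqrt{X(n)}+\sqrt{X(m)}}2\right)^2,\]
which is the required domination.
\qed\end{proof}

\subsection{Moving All Positions}

To use Lemma \ref{lem:pair}, we pair positions across the median. One grid then serves all pairs.

\begin{lemma}\label{lem:grid}
Let $Q=N+400/\epsilon$, let $J\ge1$ be an integer, and let $b=Q/J$. For every distribution $w$ there are $\mu\in[N]$, a set $\mathcal G\subseteq[N]$ with $|\mathcal G|\le6J+2$, and a convex decomposition $w=W_0w_0+W_1w_1+W_2w_2$ such that:
\begin{enumerate}
\item $w_0$ is dominated by a portfolio $q_0$ supported on $\mathcal G$;
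\item $w_1$ is supported on $[1,b)$, and $w_2$ on $(\mu-b,\mu+b)\cap[b,N]$;
\item if $J^2\ge Q$, then $w_1$ and $w_2$ are supported on $\mathcal G$.
\end{enumerate}
Parts of zero weight are omitted.
\end{lemma}

\begin{proof}
Let $w_1$ be the part of $w$ below $b$. Let $\mu$ be the $\frac12$-quantile of the remaining part, or any controller if nothing remains. Match the $v$-quantile of the remaining part with its $(v+\frac12)$-quantile, for $0<v\le\frac12$. This writes it as a mixture of pairs $\frac12(\ee_n+\ee_m)$ with $b\le n\le\mu\le m$. The pairs with $m-n<b$ form $w_2$, and the others form $w_0$. This gives item 2.

Define
\[Z=\{Q/i:1\le i\le J\}\cup\{iQ/J^2:1\le i\le J\}.\]
Let $\mathcal G$ consist of $\mu$, $N$, and those numbers $\lfloor z\rfloor$, $\lfloor\mu+z\rfloor$, $\lfloor\mu-z\rfloor$, for $z\in Z$, that lie in $[N]$. On $[0,b]$, consecutive points of $Z\cup\{0\}$ differ by $Q/J^2=b^2/Q$, which gives item 3. For $z=Q/(i+1)\in[b,N]$, the distance to the next point of $Z$ is
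\[\frac Q{i(i+1)}=\frac{z^2}{Q-z}\le\frac{\epsilon z^2}{400}.\]
Consequently, for every $i\in[N]$, the least $i'\in\mathcal G$ with $i'\ge i$ satisfies
\[i'-i\le\frac\epsilon{400}\max\big\{b,\min\{i,|i-\mu|\}\big\}^2.\]
For a pair in $w_0$ we have $n\ge b$ and $E=m-n\ge b$, and all of $[n,m]$ is within distance $E$ of $\mu$. So rounding $n$, $j_0$ and $m$ up to $\mathcal G$ meets the conditions of Lemma \ref{lem:pair}. Mixing the resulting portfolios gives $q_0$.
\qed\end{proof}

\begin{algorithm}
\caption{Sparse Adaptive Strategy}\label{alg}
\begin{algorithmic}[1]
\For{$1\le t\le T$}
\State Let $w^{(t)}(n)$ be proportional to $\exp\left(\frac12\sum_{\tau<t}r_\tau(n)\right)$.
\State Apply Lemma \ref{lem:grid} to $w^{(t)}$ with $J=\lceil\sqrt Q\,\rceil$.
\State Invest according to $W_0q_0+W_1w_1+W_2w_2$, and observe $(\rho_t,u_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:constant}
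Algorithm \ref{alg} holds at most $100\sqrt N$ positions and uses $O(N)$ arithmetic operations per step. For every $T$ and every sequence of markets,
\[G_T^{\mathrm{LP}}\ge\max_{n\in[N]}G_T(n)-2\ln N.\]
\end{theorem}

\begin{proof}
The portfolio is supported on $\mathcal G$, so its size is at most $\min\{N,6\sqrt Q+8\}$. If $N\le10^4$, then $N\le100\sqrt N$. Otherwise $1/\epsilon<2(N+1)/\ln32\le0.58N$, so $Q\le233N$ and $6\sqrt Q+8\le100\sqrt N$. The quantile matching has $O(N)$ distinct pairs, and both the matching and the rounding can be computed by a linear scan.

The portfolio at step $t$ dominates $w^{(t)}$. The normalizing constants of the weights telescope, and hence
\[G_T^{\mathrm{LP}}\ge2\sum_{t=1}^T\ln\sum_nw^{(t)}(n)e^{r_t(n)/2}=2\ln\left(\frac1N\sum_ne^{G_T(n)/2}\right).\]
Keeping only the largest term proves the theorem.
\qed\end{proof}

Every guarantee for a static strategy now transfers to Algorithm \ref{alg}. For example, let $P$ be the average of $|\rho_t|$ and suppose $4P\in[N]$. It is shown in \cite{BM} that $G_T(4P)\ge\frac34TP\ln d$ if $\gamma u_t\ge10P^2\ln^2d$ for all $t$. Algorithm \ref{alg} then earns at least $\frac34TP\ln d-2\ln N$.

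\section{Strategies with Fewer Positions}\label{sec:fewer}

For smaller $k$, we must also compress the parts $w_1$ and $w_2$ left by Lemma \ref{lem:grid}. We use two methods, according to the number of positions available for each doubling of the width.

\subsection{Few Positions per Scale}

\begin{lemma}\label{lem:coarse}
Let $w$ be supported on $\{n_-,\dots,n_+\}$, and let $\Lambda>0$ satisfy $\Lambda\ge\ln(n_+/n_-)$. There is a portfolio $q$, supported on a set of at most $k$ controllers that includes $n_+$, with
\[\loss(w,q)\le\frac\Lambda{k^2}+\frac2k\left(1+2\sqrt{\Lambda/k}\right).\]
\end{lemma}

\begin{proof}
The function $\Phi(n)=w([n,n_+])+\ln(a_n/a_{n_+})/\Lambda$ is decreasing, with values in $[0,2]$. Partition $[0,2]$ into $k$ equal intervals, and call their nonempty preimages \textit{blocks}. We obtain $q$ by moving the mass of each $n$ to the largest member $\bar n$ of its block.

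Let $\pi_j$ be the mass of block $j$ without its largest member, and let $\Delta_j$ be the range of $\ln a_n$ on the block. Then $\pi_j+\Delta_j/\Lambda\le2/k$, so
\[\pi_j\le2/k,\qquad\Delta_j\le2\Lambda/k,\qquad\pi_j\Delta_j\le\Lambda/k^2.\]
Fix a market and put $z(n)=\ln(X(n)/X(q))$. Since $\sum_nw(n)e^{z(\bar n)}=1$,
\[\loss(w,q;X)=\sum_nw(n)\left(z(n)+1-e^{z(\bar n)}\right).\]
A term can be positive only if $X(n)>X(\bar n)$. By Lemma \ref{lem:shape}, this requires that $n\ne\bar n$, that $n$ is active, and that $\phi>x^2/2$. So assume $\phi>x^2/2$, in which case $X$ decreases on active controllers.

For each block with active members, let $l_j$ and $h_j$ be the least and greatest values of $z$ on them. The intervals $[l_j,h_j]$ are disjoint, and $h_j-l_j\le\Delta_j$. The block contributes at most
\[\pi_j\left(h_j+1-e^{l_j}\right)^+\le\pi_j\big(h_j-\max\{l_j,-1\}\big)^+.\]
Let $B=2\sqrt{\Lambda/k}$. If $l_j>B$, then $e^{l_j}-1-l_j>B^2/2\ge\Delta_j$, and the left side vanishes. The blocks with $h_j\le B$ contribute at most $\frac2k(1+B)$ in total. At most one block has $l_j\le B<h_j$, and it contributes at most $\pi_j\Delta_j\le\Lambda/k^2$.
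\qed\end{proof}

\subsection{Many Positions per Scale}

The next construction loses only when the price change is comparable to the widths involved. This keeps the losses of different scales from adding up.

\begin{lemma}\label{lem:fine}
Let $i\ge1$ and $K\ge2$ be integers, and let $w$ be supported on $[2^i,2^{i+1})\cap[N]$. There is a portfolio $q$ of size at most $2K+2$ with $\loss(w,q)\le96/K^2$. Moreover, $\loss(w,q;X)\le0$ unless $2^{i-1}<|\rho|<2^{i+1}$.
\end{lemma}

\begin{proof}
Put $\xi=K^{-2}$. Form a grid from the extreme points $n_-$ and $n_+$ of the support of $w$, and from its quantiles at the levels $j^2\xi/2$ and $1-j^2\xi/2$, for $1\le j\le K$. This grid has at most $2K+1$ points.

Let $q'$ split the mass of each controller outside the grid between its two grid neighbors, preserving mean leverage. Let $q''$ be the portfolio on $\{2^{i-1},n_+\}$ with the same mean leverage as $w$. Since $a_{2^{i-1}}/a_{2^i}=1+e^{-\epsilon2^{i-1}}\ge4/3$, we have $q''(n_+)\ge1/4$. Set $q=(1-\xi)q'+\xi q''$.

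Fix a market, and abbreviate $\ell_q=\ell_q(|\rho|)$ and $\ell_w=\ell_w(|\rho|)$. Convexity gives $V(q)\ge V(w)$. If $\ell_q\ge\ell_w$, then $X(q)\ge X(w)$ and the loss is nonpositive. This covers both $|\rho|\le2^{i-1}$ and $|\rho|>n_+$. We may therefore assume that $\ell_q<\ell_w$, and in particular that $n_+$ is active.

Let $p$ be the active mass of $w$, let $\bar a=\ell_w/p$, and let $p'=\ell_q/\bar a<p$. Let $X_0$ and $X_1$ be the conditional means of $X$ under $w$ on inactive and on active controllers, with $X_0=1$ if $p=1$. Monotonicity of $V$ gives $X_1-X_0\ge\phi\bar a$. Hence
\[X(q)\ge X(w)-(p-p')\phi\bar a\ge(1-p')X_0+p'X_1.\]
On the other hand, $\sum_nw(n)\ln X(n)\le(1-p)\ln X_0+p\ln X_1$. With $D=p-p'$, the log-sum inequality and $\ln t\le t-1$ give
\begin{equation}\label{eq:kl}
\loss(w,q;X)\le p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}\le\frac{D^2}{p'}+\frac{D^2}{1-p'}.
\end{equation}

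Let $g$ be the smallest active grid point, and let $y=w([g,n_+])$. Let $F$ be the mass of $w$ at or below the preceding grid point, with $F=0$ if there is none. Put $\pi=1-F-y$. No quantile level lies in $(F,F+\pi)$. So if $\pi>0$, there is $0\le j<K$ with $\pi\le(2j+1)\xi/2$ and $\min\{F,y\}\ge j^2\xi/2$. In all cases,
\[\pi\le\sqrt{2\xi\min\{F,y\}}+\xi/2.\]
Under $q'$, the mass of $[g,n_+]$ stays active and keeps its mean leverage. All leverages in the support of $w$ lie in $[\bar a/2,2\bar a]$. Therefore $p'\ge(1-\xi)(p-2\pi)$, and also
\[p'\ge(1-\xi)y/2+\xi/8\ge y/4+\xi/8.\]
The first bound gives $D\le2\pi+\xi$, and so $D^2\le16\xi\min\{F,y\}+8\xi^2$. The second then gives $D^2/p'\le64\xi$.

Finally, $1-p'\ge F+D$. Either $D\le4\xi$, or else $8\xi^2\le D^2/2$ and thus $D^2\le32\xi F$. In both cases $D^2/(1-p')\le32\xi$, and Eq. \ref{eq:kl} completes the proof.
\qed\end{proof}

\subsection{Total Loss}

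\begin{lemma}\label{lem:scales}
Let $w$ be supported on $\{n_-,\dots,n_+\}$, where $n_+/n_-\le2^L$ for an integer $L\ge1$. For every $k\ge1$ there is a portfolio $q$ of size at most $k$ with $\loss(w,q)=O(L/k^2)$.
\end{lemma}

\begin{proof}
If $k\le24L$, apply Lemma \ref{lem:coarse} with $\Lambda=L$. Otherwise, split $w$ over the intervals $[2^i,2^{i+1})$. At most $2L$ of them have positive mass $W_i$. Keep the part with $i=0$, and apply Lemma \ref{lem:fine} to each other part with
\[K_i=2+\left\lfloor k\sqrt{W_i/(32L)}\right\rfloor.\]
Since $\sum_i\sqrt{W_i}\le\sqrt{2L}$, the total size is at most $12L+k/2\le k$. In any market, at most two parts have positive loss. By Eq. \ref{eq:mix}, the total loss is at most $192\max_iW_i/K_i^2=O(L/k^2)$.
\qed\end{proof}

\begin{theorem}\label{thm:upper}
For $1\le k\le\sqrt N$,
\[\delta_k=O\left(\frac{1+\ln(N/k^2)}{k^2}\right)\qquad\text{and}\qquad\delta_k\le\frac{\ln N}{(k+1)^2}+O\big(\sqrt{\ln N}\big).\]
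\end{theorem}

\begin{proof}
For $k\le10$, the first bound follows from Lemma \ref{lem:scales} with $L=\lceil\log_2N\rceil$. For $k\ge11$, apply Lemma \ref{lem:grid} with $J=\lfloor k/11\rfloor$, and allocate positions as follows.
\begin{itemize}
\item The part $w_0$ takes at most $8J$ positions, with no loss.
\item The part of $w_1$ on $[1,J]$ is kept, which takes at most $J$ positions.
\item The rest of $w_1$ lies in $(J,b)$, and $b/J=Q/J^2=O(N/k^2)$. We apply Lemma \ref{lem:scales} to it with $J$ positions.
\item The controllers in $w_2$ are within a factor of $3$ of each other. We apply Lemma \ref{lem:scales} to it with $J$ positions and $L=2$.
\end{itemize}
The total size is at most $11J\le k$, and Eq. \ref{eq:mix} gives the first bound.

For the second bound, apply Lemma \ref{lem:coarse} on $[N]$ with $k+1$ controllers and $\Lambda=\ln N$. If all $k+1$ carry mass, move the mass at $N$ to one of the others. Since $X(N)\le7\le7X(n)$ for all $n$, this adds at most $\ln7$ to the loss.
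\qed\end{proof}

\section{Lower Bounds}\label{sec:lower}

The liquidity $\ell_q$ of a small portfolio is a staircase with few steps. It must therefore fall short of a finer staircase at some point. The adversary moves the price to the point of largest relative shortfall, and then chooses a volume at which the missing fees outweigh the gain from mixing.

\begin{lemma}\label{lem:lower}
Let $n_1<\dots<n_M$ be controllers, with $M>k$. Put $g_i=1-a_{n_{i+1}}/a_{n_i}$ for $i<M$, $g_M=1$ and $S=\sum_ig_i$, and let $0<g\le\min_ig_i$. For $\psi>0$, put $\zeta=\ln(1+\psi)$ and $\theta=\psi/(1+\psi)$. If
\[\psi\le\frac{(M-k)g^2}{S(1-g)}\qquad\text{and}\qquad\epsilon n_M\le\min\left\{\frac1\psi,\frac\theta{4S}\right\},\]
then $\delta_k\ge\max\{\zeta\theta/6,\ \zeta-2\}/S$.
\end{lemma}

\begin{proof}
Let $w(n_i)=g_i/S$. By telescoping, $\ell_w(n_i)=a_{n_i}/S$. Fix $q$ of size at most $k$, and let
\[\beta=\min_i\frac{\ell_q(n_i)}{\ell_w(n_i)}.\]

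\noindent\textit{The shortfall.}
We show that $\beta\le1/(1+\psi)$, and may assume $\beta>0$. Then $q$ has mass at or above $n_M$, so it charges at most $k-1$ of the intervals $[n_i,n_{i+1})$. Hence at least $M-k$ indices $i<M$ are \textit{flat}, meaning that $\ell_q(n_{i+1})=\ell_q(n_i)$. Exchanging the order of summation shows that
\[1\ge\frac{\ell_q(n_1)}{a_{n_1}}+\sum_{i<M}\left(\frac1{a_{n_{i+1}}}-\frac1{a_{n_i}}\right)\ell_q(n_{i+1}).\]
The first term is at least $\beta/S$, and term $i$ of the sum is at least $\beta g_i/S$. For a flat index, $g_i$ can be replaced by $g_i/(1-g_i)\ge g_i+g^2/(1-g)$. Summing gives $1\ge\beta(1+\psi)$.

\smallskip\noindent\textit{The market.}
Let $\rho$ be a controller $n_i$ attaining $\beta$, and choose the volume so that
\[\phi=x^2/2+\psi H/a_\rho.\]
Put $y=\epsilon n_M\le1/4$. The market is admissible, since $d^\rho\le e^{2y}<2$ and $\gamma u=\phi\le\frac12+\frac32\psi y\le2$.

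Let $c(n)=(H-V(n))/a_n$. By Lemma \ref{lem:shape}, $c$ is constant for $n\ge\rho$, while for $n\le\rho$,
\[c(n)=\tfrac12\left(1+e^{2\epsilon\rho}-e^{\epsilon n}-e^{\epsilon(2\rho-n)}\right).\]
This increases from $c(0)=0$. Summation by parts gives
\[X(q)-H=\phi\,\ell_q(\rho)-\sum_{j=1}^\rho\big(c(j)-c(j-1)\big)\ell_q(j),\]
and the same identity holds for $w$. We have $\ell_q(\rho)=\beta\ell_w(\rho)$. Since $\ell_q$ is nonincreasing and $w$ is supported on the $n_i$, we also have $\ell_q(j)\ge\beta\ell_w(j)$ for all $j\le\rho$. Thus
\begin{equation}\label{eq:compare}
X(q)-H\le\beta\big(X(w)-H\big).
\end{equation}

\noindent\textit{The loss.}
Let $Y(n)=X(n)/H-1$. For active $n$ we have $Y(n)=\psi a_n/a_\rho\in[0,\psi]$, and these values have $w$-weighted sum $\psi/S$. For inactive $n$,
\[0\ge Y(n)\ge1/H-1=-\tanh(\epsilon\rho)\ge-y.\]
Let $-A$ be the $w$-weighted sum of the inactive values, so that $0\le A\le y\le\psi/S$. We use $\ln(1+Y)\ge\zeta Y/\psi$ on $[0,\psi]$, and $\ln(1+Y)\ge Y-Y^2$ on $[-\frac12,0]$, to get
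\[\sum_nw(n)\ln\frac{X(n)}H\ge\frac\zeta S-A-y^2.\]
By Eq. \ref{eq:compare} and $\beta\le1-\theta$, we have $\ln(X(q)/H)\le(1-\theta)(\psi/S-A)$. Subtracting, and using $y\le\theta/(4S)$ and $S\ge1$,
\[\loss(w,q;X)\ge\frac{\zeta-\theta}S-\theta y-y^2\ge\frac{\zeta-\theta-\theta^2/3}S.\]
The numerator is at least $\zeta-2$. It is also at least $\zeta\theta/6$, because $\theta\le\zeta$ and $\zeta-\theta\ge\zeta\theta/2$. The last inequality is equivalent to $\zeta/2\ge\tanh(\zeta/2)$.
\qed\end{proof}

\begin{theorem}\label{thm:lower}
For $1\le k\le\sqrt N/32$,
\[\delta_k=\Omega\left(\frac{\ln(N/k^2)}{k^2}\right)\qquad\text{and}\qquad\delta_k\ge\frac{\ln N}{(k+1)^2}-O_k(1).\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:lower} to three sets of controllers. Write $N=k^2e^{6\Lambda}$.

\smallskip\noindent\textit{First bound, $\Lambda<4$.}
Take the $M=2k$ controllers $k,\dots,3k-1$. By Eq. \ref{eq:facts}, $\epsilon n_M\le21k/(4N)\le1/(195k)$. For $n=n_i$ with $i<M$, we have $g_i=1-a_{n+1}/a_n=e^{-\epsilon n}a_{n+1}/a_1$. Hence
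\[\frac{0.99}{3k}\le g_i\le\frac1{n+1},\qquad S\le1+\ln3\le2.1.\]
So $g=0.33/k$ and $\psi=1/(20k)$ satisfy the first condition of the lemma. Also $\theta\ge1/(21k)$, so $\theta/(4S)\ge1/(177k)$ and the second condition holds. We obtain $\delta_k\ge\theta^2/(6S)=\Omega(1/k^2)$, which suffices in this case.

\smallskip\noindent\textit{First bound, $\Lambda\ge4$.}
Let $M=2k$, $\Delta=\Lambda/k$ and $n_1=k$. Let $n_{i+1}$ be the least $n$ with $a_n\le e^{-\Delta}a_{n_i}$. Consecutive controllers from $k$ onward have leverage ratio at most $1+1/k\le e^\Delta$, so $a_{n_{i+1}}\ge e^{-2\Delta}a_{n_i}$. All target leverages and chosen leverages are therefore at least
\[e^{-4\Lambda}a_k\ge\frac{e^{-4\Lambda}}{\epsilon k}\ge\frac47ke^{2\Lambda}>2>a_N.\]
In particular, the controllers exist in $[N]$, and
\[\epsilon n_M\le\frac1{a_{n_M}-1}\le\frac{7e^{-2\Lambda}}{2k}\le\min\left\{e^{-\Lambda},\frac1{144k}\right\}.\]
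Take $g=1-e^{-\Delta}$. Then $g\le g_i\le2g$ for $i<M$, and $kg\ge1-e^{-\Lambda}\ge1/2$. Thus $S\le1+4kg\le6kg$. Take $\zeta=\Delta/6$, so that
\[\psi=e^{\Delta/6}-1\le\frac{e^\Delta-1}6\le\frac{kg^2}{S(1-g)}.\]
Moreover, $\psi\le e^\Lambda$ and $\theta\ge g/6$, so $\theta/S\ge1/(36k)$. Both conditions hold, and $\delta_k\ge\zeta\theta/(6S)\ge\Lambda/(1296k^2)$.

\smallskip\noindent\textit{Second bound.}
We may assume that $N$ is large in terms of $k$. Let $p=\lfloor N^{1/(k+1)}\rfloor$, $M=k+1$ and $n_i=p^{i-1}$. Then $\epsilon n_M\le2/p\le1$, and Eq. \ref{eq:facts} gives $a_{n_{i+1}}/a_{n_i}\le2/p$. We have $S\le k+1$, so both conditions hold for $g=1-2/p$ and $\psi=p/(3(k+1))$. Therefore
\[\delta_k\ge\frac{\zeta-2}{k+1}=\frac{\ln N}{(k+1)^2}-O_k(1),\]
as claimed.
\qed\end{proof}

Together with Lemma \ref{lem:rate} and Theorem \ref{thm:constant}, this answers our question.

\begin{corollary}
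The least $k$ for which $R_T(k)=o(T)$ is greater than $\sqrt N/32$ and at most $100\sqrt N$.
\end{corollary}

\subsection{Extensions}

\subsubsection{The Role of Impermanent Loss}
Suppose that $V(n)$ is replaced by $H$, so that positions differ only in their fees. Take the controllers $1,\dots,M$ with $M=\lfloor N/5\rfloor$, so that $d^M\le2$, and let $k<M$. Repeat the proof of Lemma \ref{lem:lower} with a small $\psi>0$ and $\phi=\psi H/a_\rho$. The shortfall argument is unchanged, and Eq. \ref{eq:compare} holds with equality. Inactive controllers now have $Y=0$, so the loss is at least $(\zeta-\theta)/S>0$. Hence, without impermanent loss, sublinear regret takes at least $\lfloor N/5\rfloor$ positions.

\subsubsection{Off-Center Ranges}
Theorem \ref{thm:lower} still bounds the regret rate if the LP may hold any $k$ ranges $[pd^{-n_i^-},pd^{n_i^+}]$, with positive integers $n_i^\pm$. Let $\alpha_i$ be the fraction of wealth held as token A in range $i$. When the price rises, this range behaves like a centered position with controller $n_i^+$ and capital $2\alpha_i$, up to a fixed amount of token B. The total return is thus $1+\sum_i2\alpha_i(X(n_i^+)-1)$.

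If $\sum_i\alpha_i\le1/2$, this is at most $X(q)$ for the portfolio $q$ proportional to $\sum_i\alpha_i\ee_{n_i^+}$. The proof of Lemma \ref{lem:lower} applies, since it does not need $q$ to be supported on $[N]$. Otherwise, less than half of the wealth is in token B, and the same argument applies to a falling price. That market has the same function $X$ at a smaller volume.

\subsubsection{Gas Price}
Suppose that each open position lowers the reward by $\chi$ per step, for the LP and for the static strategies alike. The LP may now choose any number of positions at each step.

\begin{corollary}\label{cor:gas}
For all sufficiently large $N$ and all $1/N\le\chi\le1$, the minimax regret per step as $T\to\infty$ is $\Theta\big(\chi^{2/3}\ln^{1/3}N\big)$. This order is attained with $k=\lceil(\ln N/\chi)^{1/3}\rceil$ positions.
\end{corollary}

\begin{proof}
We have $k\le N^{2/5}\le\sqrt N/32$. By Theorems \ref{thm:upper} and \ref{thm:lower}, both $\delta_k$ and $\chi k$ have the stated order. Lemma \ref{lem:rate} gives a rate of at most $\delta_k+\chi k$.

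For the lower bound, use the adversary of Lemma \ref{lem:rate} whenever the LP holds at most $k$ positions, and the market $(0,0)$ otherwise. Against the $w$-average of the static strategies, the LP loses at least $\min\{\delta_k,\chi k\}$ per step, up to an arbitrarily small error.
\qed\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that learning the best of $N$ Uniswap v3 widths, in a market that sees the LP's positions, takes $\Theta(\sqrt N)$ simultaneous positions. Above this threshold the regret is bounded independently of the horizon. Below it the regret is linear, and we determined its rate up to a constant factor, with the exact leading constant for each fixed number of positions.

The results concern orders of growth, and we did not optimize the constants. For $d=1.0001$ they only place the threshold between $6$ and about $18{,}600$ positions, so its value for deployed pools remains open. Future work could also let positions stay in place for several steps and charge gas only when they are moved.

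\end{document}
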